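\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Neural networks: when is in between best?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n^{-r(\theta)}$ be the rate of approximation of a compact class by feed-forward neural networks with $n$ parameters and depth $n^\theta$. Petrova and Wojtaszczyk showed that $r(\theta)\le\alpha(1+\theta)$ if the entropy numbers of the class are of order $n^{-\alpha}$. For the ReLU and a family of its Lipschitz perturbations, we prove that $r$ is continuous and obeys three further inequalities. We then construct an arbitrarily small perturbation of the ReLU for which this list is complete: every function that satisfies it is the rate exponent of a convex class. For this activation, depth $n^\theta$ can be strictly better than all other depths if and only if $\theta>1/3$.
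\end{abstract}

\section{Introduction}
A neural network (NN) with a given number of parameters can be wide and shallow, narrow and deep, or anything in between, and one would like to know which shape approximates best. For the classical smoothness classes, deeper is better, see \cite{Y,SYZ,Si,N}. For a general compact set $\K$ in a Banach space $X$ with entropy numbers $\epsilon_n(\K)_X\gtrsim n^{-\alpha}$, Petrova and Wojtaszczyk \cite[Theorem 4.1]{PW} proved that
\begin{equation}\label{PW}
E(\K,\Sigma(W,\ell,\sigma;w))_X\gtrsim\big(W^2\ell^2\log(W(w+1))\big)^{-\alpha}.
\end{equation}
The left side is the error of approximation of $\K$ by NNs with width $W\ge2$, depth $\ell$, a Lipschitz activation $\sigma$, and parameters bounded by $w$.

For $\ell>1$, such a NN has $n\asymp W^2\ell$ parameters. Let $n^{-r(\theta)}$ be the best rate attainable when $\ell$ is about $n^\theta$, $0\le\theta\le1$. We call $r$ the {\it rate profile} of $\K$. Estimate (\ref{PW}) says that $r(\theta)\le\alpha(1+\theta)$. It does not tell us whether the true profile increases with $\theta$, as this bound does, or whether there are other restrictions on it.

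Here we determine how much can be added to (\ref{PW}) for the activations that coincide with the ReLU outside $\{1\le|t|\le2\}$ and differ from it by a 1-Lipschitz function. For each of them, including the ReLU itself, the profile is continuous and satisfies
\begin{equation}\label{three}
\theta\, r(\tau)\le\tau\, r(\theta),\qquad
r(\tau)\ge\frac{1-\tau}{1-\theta}\,r(\theta),\qquad
r(\tau)\ge\frac{1+\tau}{1+3\theta}\,r(\theta),\qquad 0\le\theta<\tau\le1 .
\end{equation}
Our main result, Theorem \ref{main}, is that nothing more is true in this generality. There is one activation $\sigma_*$ for which every continuous function with $0\le r(\theta)\le\alpha(1+\theta)$ and (\ref{three}) is the profile of a convex class with entropy numbers of order $n^{-\alpha}$. It follows that $n^{1/3}$ is a critical depth. Smaller depths never give a better exponent than very deep NNs. On the other hand, each depth $n^\theta$ with $1/3<\theta<1$ is the only optimal one for some class, and attains there the exponent in (\ref{PW}). The function $\sigma_*$ is an arbitrarily small perturbation of the ReLU, obtained by a random construction. We do not claim these examples for the unperturbed ReLU.

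Behind these statements is the price of replacing width $W$ by a smaller width $V$. For $W\ge2V$ and $V$ above a constant, we show that depth $W\ell^2/V$ is sufficient and, for $\sigma_*$, necessary, up to logarithmic factors, see Theorems \ref{sim} and \ref{hard}. For fixed widths, the removal of a single neuron from each layer already forces depth of order $\ell^2$.

The question of trading width for depth was raised in \cite{Lu}, where a ReLU NN of width $2k^2$ and depth $3$ is separated from those of width $k^{3/2}$ and depth $k+2$. The closest earlier result is due to Vardi, Yehudai and Shamir \cite[Section 3]{VYS}. They approximate a ReLU NN with $d$ inputs, outside a set of small measure, by one of width $O(d)$. Up to logarithms, their depth is $W^2\ell^2$ with very large weights and $W^3\ell^3$ with bounded weights, and they ask whether the second bound can be improved. Theorem \ref{sim} develops their construction and lowers both bounds to $W\ell^2$, in the uniform norm. In the opposite direction, a comparison of entropies as in (\ref{PW}) forces only depth about $W\ell/V$, so Theorem \ref{hard} needs a different argument. For the failure of universality at width $d$, see \cite{HS}, and for separations between depths rather than widths, see \cite{T,Sa}.

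We fix notation and collect the known facts that we need in \S\ref{S2}. The simulation of wide NNs by narrow ones is carried out in \S\ref{S3}, and $\sigma_*$ is constructed in \S\ref{S4}. In \S\ref{S5}, we combine the two to describe the rate profiles.

\section{Preliminaries}\label{S2}
Throughout, $\Omega=[0,1]^d$, logarithms are to base 2, $\|\cdot\|$ is the maximum norm of a vector, and $\one=(1,\dots,1)$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the quantities that tend to infinity, and use $\gtrsim$ and $\asymp$ accordingly. The letter $X$ stands for a Banach space in which $C(\Omega)$ is continuously embedded, and
$$
E(f,\Sigma)_X:=\inf_{\Phi\in\Sigma}\|f-\Phi\|_X,\qquad E(\K,\Sigma)_X:=\sup_{f\in\K}E(f,\Sigma)_X .
$$
We put $t_+:=\max\{t,0\}$ and $\Lambda(t):={\rm dist}(t,\Z)$. Note that $\Lambda(m\Lambda(t))=\Lambda(mt)$ for $m\in\Z$.

\subsection{Entropy numbers}
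The entropy number $\epsilon_n(\K)_X$ is the infimum of the radii for which $\K$ has a cover by $2^n$ balls of $X$. For $\alpha>0$, let $\U_\alpha$ be the unit ball of the H\"older space of smoothness $\alpha d$ on $\Omega$. It is classical, see \cite{ET,LGM}, that
$$
\epsilon_n(\U_\alpha)_{L_p(\Omega)}\asymp n^{-\alpha},\qquad 1\le p\le\infty .
$$

\subsection{Neural networks}
As in \cite{PW}, the set $\Sigma(W,\ell,\sigma;w)\subset C(\Omega)$ consists of the functions
$$
A^{(\ell)}\circ\bar\sigma\circ A^{(\ell-1)}\circ\dots\circ\bar\sigma\circ A^{(0)},
$$
where $\bar\sigma$ applies $\sigma$ to each of $W$ coordinates, and the $A^{(j)}$ are affine maps with all coefficients in $[-w,w]$. The argument of $\sigma$ at a neuron is called the {\it input} of that neuron.

Let $\A$ be the set of activations
$$
\sigma(t)=t_++\psi(t),\qquad \psi \hbox{ is 1-Lipschitz and vanishes outside } [-2,-1]\cup[1,2].
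$$
They are 2-Lipschitz, and $\sigma(t)=t$ on $[0,1]$. The set $\Sigma(W,\ell,\sigma;w)$ increases with $W$ and $w$. The depth of a NN can also be increased, by initial layers that copy $x$, if $W\ge d$ or if the NN uses only $x_1$.

For $u\ge0$ we have
\begin{equation}\label{amp}
\sigma(u+2)=u+2,\qquad \sigma\big(2(u+2)-2\big)=2u+2 .
\end{equation}
Thus $P+1$ layers of one neuron multiply a nonnegative number by $2^P$. Writing $u=\sigma(u)-\sigma(-u)$, we can do the same for $u\in[-1,1]$ with $P+2$ layers of two neurons. The parameters used are bounded by 2.

The next lemma is a variant of \cite[Theorem 3.1]{PW}.

\begin{lemma}\label{stab}
Consider a NN with width $W$, depth $\ell$, activation $\sigma\in\A$ and parameter bound $w\ge2$. Put $\bar W=\max\{W,d,2\}$ and $\Gamma=4\bar Ww$. For $x\in\Omega$, the output of the NN and the inputs of its neurons are bounded by $\Gamma^{\ell+1}$. They change by at most $q\Gamma^{\ell+1}$ if each coordinate of $x$, each evaluation of $\sigma$, and each parameter is changed by at most $q$, with the parameters staying in $[-w,w]$.
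\end{lemma}
{\bf Proof:} Let $h^j$ be the output of layer $j$, with $h^0=x$. Since $|\sigma(t)|\le2|t|$, induction shows that the inputs of layer $j$ are bounded by $\Gamma^j/2$ and that $\|h^j\|\le\Gamma^j$. Suppose that $h^{j-1}$ changes by at most $q\Gamma^{j-1}$. Then the inputs of layer $j$ change by at most $q\Gamma^{j-1}(\bar Ww+\bar W+1)$, and $h^j$ changes by at most $q\Gamma^{j-1}(2\bar Ww+2\bar W+3)\le q\Gamma^j$. The output of the NN is treated as an input of layer $\ell+1$. \hfill$\Box$
\bigskip

Nagler \cite[Theorem 3.1]{N} proved that there is an integer $A=A(\alpha,d)$ such that
$$
E(\U_\alpha,\Sigma(AW,A\ell,{\rm ReLU};1))_{C(\Omega)}\lesssim(W^2\ell^2\log W)^{-\alpha},\qquad W\ge2,\ \ell\ge1.
$$
Multiply the first matrix and all biases of such a NN by $2^{-P}$. By Lemma \ref{stab}, for some $P\lesssim\ell\log W$ its output and all inputs of its neurons then lie in $[-1,1]$, where every $\sigma\in\A$ equals the ReLU. After restoring the scale by (\ref{amp}), we obtain, with $C=C(\alpha,d)$,
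\begin{equation}\label{holder}
E(\U_\alpha,\Sigma(W,\ell,\sigma;2))_{C(\Omega)}\lesssim\Big(\frac{W\ell}{\log W}\Big)^{-2\alpha},\qquad \sigma\in\A,\quad W\ge C,\quad \ell\ge C\log W .
\end{equation}

\subsection{Rate profiles}
A sequence $(W_n,\ell_n,w_n)$ with $W_n,\ell_n,w_n\ge2$ has {\it type} $\theta\in[0,1]$ if
$$
W_n=n^{(1-\theta)/2+o(1)},\qquad \ell_n=n^{\theta+o(1)},\qquad \log w_n=n^{o(1)} .
$$
The corresponding NNs have $n^{1+o(1)}$ parameters. Type 0 includes fixed depth and type 1 includes fixed width. Given $\sigma$ and $X$, the {\it rate profile} $r_\K(\theta)$ of a compact set $\K\subset X$ is the supremum of all $\rho\ge0$ such that
$$
E(\K,\Sigma(W_n,\ell_n,\sigma;w_n))_X\le n^{-\rho+o(1)}
$$
for some sequence of type $\theta$.

\section{Narrow NNs can simulate wide NNs}\label{S3}
As in \cite{VYS}, we store many neurons in the digits of one real number and recover them by bit extraction \cite{BMM}, using iterated sawtooth functions \cite{T}. The saving comes from packing the columns of the weight matrices in the same way (Kronecker substitution), so that one multiplication updates many neurons. Rounding failures are removed by a median, a device from \cite{LSYZ,Si}.

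\begin{theorem}\label{sim}
There are constants $V_0=V_0(d)$ and $C=C(d)$ with the following property. If $\sigma\in\A$, $V_0\le V\le W$, $w\ge2$, $0<\varepsilon\le1/2$, and
$$
D\ge C\,\frac WV\,\ell\,\Big(\ell\log(Ww)+\log\frac1\varepsilon\Big),
$$
then $E(f,\Sigma(V,D,\sigma;2))_{C(\Omega)}\le\varepsilon$ for every $f\in\Sigma(W,\ell,\sigma;w)$.
\end{theorem}
{\bf Proof:} We take $V_0\ge\max\{d,2\}$ and put
$$
\Gamma=4Ww,\qquad P=\lceil\log(2\Gamma^{\ell+1}/\varepsilon)\rceil,\qquad q=2^{-P}.
$$
Up to the final rescaling, we build a NN whose neurons apply either $t_+$ or $\sigma$, and whose parameters and neuron inputs are bounded on $\Omega$ by an integer $C_0=C_0(d)$. Such a NN becomes one with activation $\sigma$ and parameters bounded by 1, at the cost of one layer and a constant factor in the width. Indeed, we substitute $t_+=C_0\sigma(t/C_0)$, prepend a layer that copies $x$, add to each layer a neuron $\sigma(1)=1$ that supplies the biases, and take $C_0^2$ copies of every neuron. Numbers are carried from layer to layer as $t_+-(-t)_+$, and $\psi(t)$ is available as $\sigma(t)-t_+$.

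{\it Three operations.} Let $\kappa(t)=\max\{-2,\min\{t,2\}\}$. For bounded $t$, $0\le i\le4P$ and $|c|\le1$, the numbers $\kappa(2^it)$ and $\Lambda(2^it+c)$ can be computed with bounded width and depth $O(P)$. This follows from $\kappa(2t)=\kappa(2\kappa(t))$ and $\Lambda(2t)=\Lambda(2\Lambda(t))$. Next, the fractional part satisfies
\begin{equation}\label{frac}
\{u\}=\Lambda(u)+\min\Big\{1-2\Lambda(u),\ \kappa\big(2^{4P}(\Lambda(u-\tfrac14)-\tfrac14)_+\big)\Big\}\qquad\hbox{if }\{u\}\le1-q^4 .
\end{equation}
To check this, note that $(\Lambda(u-\frac14)-\frac14)_+$ equals $0$, $\{u\}-\frac12$ and $1-\{u\}$ for $\{u\}$ in $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1)$, respectively. Hence, for $c\in[0,1)$, we can also compute $2^{-i}\lfloor2^it+c\rfloor$, provided that $\{2^it+c\}\le1-q^4$. The right side of (\ref{frac}) always lies in $[0,1]$, so for all other $t$ the result is still within $2^{-i}$ of $t$.

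{\it The rounded NN.} The set $q^2\Z\cap[-2^P,2^P]$ has fewer than $q^{-4}$ points. We can therefore fix $c\in[0,1)$ with $\{\sigma(z)/q+c\}\le1-q^4$ for all $z$ in this set. In the NN of $f$, round the parameters towards zero to $q\Z$, replace $\sigma(z)$ by $\tilde\sigma(z)=q\lfloor\sigma(z)/q+c\rfloor$, and replace $x$ by any $\tilde x\in q\Z^d$ with $\|x-\tilde x\|\le q$. By Lemma \ref{stab}, the new output is within $\varepsilon$ of $f(x)$. Moreover, this output and all neuron inputs lie in $q^2\Z\cap[-2^P,2^P]$. We assign to each such number $z$ the code
$$
\zeta=\tfrac14+q^2z\in[\tfrac18,\tfrac38]\cap q^4\Z .
$$

{\it One layer.} Let $1\le k\le W$ and $m=\lceil W/k\rceil$. After adding idle neurons, we split each layer into $k$ groups of $m$ neurons. A group with codes $\zeta_0,\dots,\zeta_{m-1}$ is stored as the word $Z=\sum_{i<m}q^{4i}\zeta_i\in[0,\frac12]$. Then $Z'=\Lambda(2^{4P}Z)$ is the word of $\zeta_1,\dots,\zeta_{m-1}$, and $\zeta_0=Z-q^4Z'$. From the code $\zeta$ of $z$ we compute
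$$
q\sigma(z)=\big(\kappa(2^P(\zeta-\tfrac14))\big)_++q\,\psi\big(\kappa(2^{2P}(\zeta-\tfrac14))\big),
$$
and then $u=q\tilde\sigma(z)=q^2\lfloor2^{2P}q\sigma(z)+c\rfloor$.

Let $A$ and $b$ be the rounded matrix and bias of the next layer, whose neurons we label by $(v,i)$, $1\le v\le k$, $0\le i<m$. Its $v$-th word is
\begin{equation}\label{word}
\sum_{i<m}q^{4i}\big(\tfrac14+q^2b_{(v,i)}\big)+\sum_{a=1}^W\Big(\sum_{i<m}q^{4i+1}A_{(v,i),a}\Big)u_a .
\end{equation}
We form these $k$ sums in $m$ rounds. In each round, we extract one code from each current word, compute the $k$ corresponding numbers $u_a$, and add their contributions to all $k$ partial sums by one affine map. This takes width $O(k)$ and depth $O(mP)$. The coefficients of the $u_a$ in (\ref{word}) are at most $2qw$ in absolute value. Our procedure gives $|u_a|\le4$ even if it is applied to invalid words, so the partial sums are always bounded by 2. The words of the first layer are affine functions of $q\tilde x$, and the code of the output is formed as in (\ref{word}).

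{\it The input.} We run $2d+1$ copies of this construction in parallel, the $j$-th with $\tilde x_i=q\lfloor x_i/q+j/(2d+1)\rfloor$, $0\le j\le2d$. Since $q^4<1/(2d+1)$, the condition in (\ref{frac}) fails for at most one $j$ for each coordinate $i$. Thus at least $d+1$ copies are correct. The median of the $2d+1$ results is therefore $\frac14+q^2z$ with $|z-f(x)|\le\varepsilon$ and $|z|\le2^P$. It is computed by a ReLU NN whose size depends only on $d$. Finally, we subtract $\frac14$ and multiply by $2^{2P}$ using (\ref{amp}).

The resulting NN has width at most $C'k$, where $C'=C'(d)\ge1$, and depth $O(\ell mP)$. It remains to take $V_0\ge C'$ and $k=\lfloor V/C'\rfloor$. \hfill$\Box$

\section{Estimates from below for narrow NNs}\label{S4}
Given an activation $\sigma_*$ and integers $V,H\ge1$, we say that $f\in C(\Omega)$ is {\it $(V,H)$-hard} if $0\le f\le1$ and
$$
E(f,\Sigma(V,D,\sigma_*;w))_{L_1(\Omega)}\ge2^{-8}\qquad\hbox{whenever}\quad w\ge2,\quad D\log(Vw)\le H .
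$$

\begin{theorem}\label{hard}
Let $s\ge1$ be an integer and $0<\eta\le1$. There exist an activation $\sigma_*=t_++\psi\in\A$, with $\psi\ge0$ and $\|\psi\|_{C^s(\R)}\le\eta$, and a constant $C_*=C_*(d,s,\eta)$ such that the following holds for all $V,H\ge1$. Call a pair $(W,\ell)$, $W\ge2$, admissible for $(V,H)$ if either $\ell\ge C_*H$, or
\begin{equation}\label{adm}
(W-V)\,\ell^2\log W\ge C_*VH\qquad\hbox{and}\qquad (W-V)\,\ell\ge C_*W\log(2\ell).
\end{equation}
\begin{itemize}
\item[\rm (i)] For each admissible pair, $\Sigma(W,\ell,\sigma_*;4)$ contains a $(V,H)$-hard function.
\item[\rm (ii)] There is one $(V,H)$-hard function $f_{V,H}$ that belongs to $\Sigma(2W,\ell,\sigma_*;4)$ for all admissible pairs.
\end{itemize}
\end{theorem}

The hard function takes random binary values on thin slabs. Each value is the parity of many bits, which are hidden in $\sigma_*$ at points that depend linearly on a random vector in $\R^W$. A NN of width $W$ can hold this vector and read $W$ bits in every layer. A NN of width $V<W$ can read fewer than $2V$ of them in a long block of layers.

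Several ingredients have known antecedents. Information is stored in an activation function in \cite{MP}. Cutting a computation into blocks that start with little memory is the method of \cite{BC,HK}, and random functions are used to force memory requirements in \cite{DKW}. Independent parity splittings of one bit are standard in secret sharing \cite{BL}, and the moment argument in Step 4 below is in the style of \cite{IK}. Since the memory of a NN consists of unbounded real numbers, we first need a substitute for counting memory states.

\begin{lemma}\label{window}
Let $\sigma\in\A$, $0<\delta\le1$, $w\ge2$, $L\ge0$, and $G=(3Vw)^L$. Let $A_1,\dots,A_L$ be affine maps of $\R^V$ whose matrices have entries in $[-w,w]$. Call $z=(z^0,\dots,z^L)$ a trajectory if $z^0\in\R^V$ is arbitrary and
$$
z^i=A_i\big(\bar\sigma(z^{i-1})+e^i\big),\qquad\|e^i\|\le\delta,\qquad i=1,\dots,L .
$$
Then there is a set $\mathcal N$ of at most $(63G^2/\delta)^V$ trajectories such that, for each trajectory $z$, some $\hat z\in\mathcal N$ satisfies $|z^i_a-\hat z^i_a|\le2G\delta$ for all $(i,a)$ with $|z^i_a|\le2$.
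\end{lemma}
{\bf Proof:} Call a coordinate low, middle or high if it lies in $(-\infty,-2)$, $[-2,2]$ or $(2,\infty)$, respectively. This divides the trajectories into at most $3^{V(L+1)}\le(3G)^V$ classes, and we fix one of them. Let $M_i$ be the matrix of $A_i$ and $P_i$ the projection onto the high coordinates of $z^i$. Put $T_0=I$ and $T_i=M_iP_{i-1}T_{i-1}$, and define a seminorm on $\R^V$ by
$$
|y|_*:=\max\{|(T_iy)_a|:\ (i,a)\hbox{ is middle}\},
$$
the empty maximum being zero. For two trajectories $z,\hat z$ of the class, let $\Delta^i=z^i-\hat z^i$ and $r^i=\Delta^i-T_i\Delta^0$. Then $r^0=0$ and
$$
r^i=M_i\big(P_{i-1}r^{i-1}+\rho^{i-1}+e^i-\hat e^i\big),
$$
where $\rho^{i-1}$ is supported on the middle coordinates and $|\rho^{i-1}_a|\le2|\Delta^{i-1}_a|$.

On the middle coordinates $|\Delta^i_a|\le4$. Hence $\|r^i\|\le Vw(\|r^{i-1}\|+10)$, and by induction $\|r^i\|+10\le10(3Vw)^i$. It follows that $|\Delta^0|_*\le10G$. By comparison of volumes in the quotient by the kernel of $|\cdot|_*$, the set of starting points of the class contains a $\delta$-net with at most $(1+20G/\delta)^V\le(21G/\delta)^V$ elements. For each of them, we put into $\mathcal N$ one trajectory of the class that starts there.

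If $|\Delta^0|_*\le\delta$, then $|\Delta^i_a|\le\delta+\|r^i\|$ on the middle coordinates. Since $P_{i-1}r^{i-1}$ and $\rho^{i-1}$ have disjoint supports, we get $\|r^i\|\le2Vw(\|r^{i-1}\|+2\delta)$. Therefore $\|r^i\|+2\delta\le2\delta(3Vw)^i$, and the lemma follows. \hfill$\Box$

\begin{lemma}\label{mat}
Let $W\ge2$, $\nu\ge1$ and $M=W\nu$. There are $W\times W$ matrices $R_1,\dots,R_\nu$ such that the entries of each $R_i-I$ are bounded by $1/(4W)$ and, for each $1\le k\le W$, any $k$ of the $M$ rows of these matrices, restricted to the first $k$ columns, have determinant at least $(256M^3)^{-k}$ in absolute value.
\end{lemma}
{\bf Proof:} Choose the entries of the $R_i-I$ independently and uniformly in $[-\frac1{4W},\frac1{4W}]$. Such an entry $\xi$ satisfies $\mathbb E|\xi+c|^{-1/2}\le4\sqrt W$ for all $c\in\R$. A determinant is an affine function of its last diagonal entry, with slope equal to the preceding principal minor. By induction, each of our $k\times k$ determinants satisfies $\mathbb E|\det|^{-1/2}\le(4\sqrt W)^k$. Hence $|\det|<(16M\sqrt W)^{-2k}$ has probability at most $(4M)^{-k}$. There are at most $M^k$ choices of rows, and $\sum_{k\ge1}4^{-k}<1$. \hfill$\Box$
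\bigskip

In the operator norms of both $\ell_1^W$ and $\ell_\infty^W$, these matrices satisfy
\begin{equation}\label{near}
\|R_i-I\|\le\tfrac14,\qquad\|R_i^{-1}-I\|\le\tfrac13,\qquad\|R_{i+1}R_i^{-1}-I\|\le\tfrac23 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{hard}:} It suffices to consider $H\ge H_0$ for a large constant $H_0=H_0(d,s,\eta)$, since smaller $H$ are then covered by enlarging $C_*$. We may also assume that $V<2^H$. Otherwise no NN satisfies $D\log(Vw)\le H$, and the zero function is hard. For the remaining pairs $(V,H)$, put
$$
N=VH,\qquad J=N^6,\qquad\gamma=N^{-4},\qquad q=2^{-C_0H},\qquad C_1=150+10s .
$$
Note that $N\le4^H$. The integer $C_0=C_0(d,s)$ is chosen so that $qN^{9s}\le N^{-3}$ and so that, whenever $D\log(Vw)\le H$, the bound $q\Gamma^{D+1}$ in Lemma \ref{stab} is at most $1/8$. We use without further comment that $N\ge H_0$ is large. In particular, $\sum N^{-2}<1$, where the sum is over all pairs $(V,H)$.

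\medskip
\noindent{\it Step 1: a random activation.} Reserve for each pair $(V,H)$ open intervals $I_V,\dots,I_N\subset(1,2)$ of length $N^{-3}$, disjoint from each other and from those of all other pairs. We define $\psi$ on these intervals and their reflections, independently for different pairs, and put $\psi=0$ wherever no value is specified.

Fix $(V,H)$. Let $\phi\in C^\infty(\R)$ be supported in $(-1,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. For $1\le j\le J$, let $\phi_j(t)=\phi(2Jt-2j+1)$ and
$$
Q_j=\{x\in\Omega:|Jx_1-j+\tfrac12|\le\tfrac14\},\qquad Q_j'=\{x\in\Omega:|Jx_1-j+\tfrac12|\le\tfrac18\}.
$$
The $\phi_j$ have disjoint supports in $(0,1)$, and $\phi_j(x_1)=1$ on $Q_j$. Let $\beta_1,\dots,\beta_J\in\{0,1\}$ be independent uniform bits. Choose an affine map $\chi$ of $(0,1)$ onto $-I_V$ and set
\begin{equation}\label{table}
\psi(\chi(t))=q\sum_j\beta_j\phi_j(t).
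\end{equation}

The rest of the construction is performed for each $W$ with $V<W\le N$, independently given the $\beta_j$. We omit $W$ from the notation. Let $m$ be the largest even integer with $m^2\le2W$, so that $m^3\ge W$. Let $\nu\ge2$ be the smallest integer with
\begin{equation}\label{nu}
(1-V/W)\,\nu\log m\ge C_1\log N,\qquad (W-V)\,\nu^2\log m\ge C_1N,
\end{equation}
and put $M=W\nu$, $\delta=m^{-\nu}$ and $B=\delta^{-(s+2)}$. Then $\nu\le N^2$, $M\le N^3$ and $\delta\le N^{-C_1}$. Take $R_1,\dots,R_\nu$ from Lemma \ref{mat}. The $k\times k$ determinants in that lemma are at least $N^{-10k}$ in absolute value. For each of the $M$ labels $\mu=(i,a)$, let $\lambda_\mu$ be the $a$-th row of $R_i$, and let $b_\mu$ be the mean of the entries in the $a$-th column of $R_i^{-1}$. By (\ref{near}), $\frac2{3W}\le b_\mu\le\frac4{3W}$.

Choose {\it keys} $v_1,\dots,v_J$ independently and uniformly in $[0,\gamma]^W$. Split $-I_W$ into $W$ equal intervals, let $\chi_a$ map $(0,1)$ affinely onto the $a$-th of them, and set
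\begin{equation}\label{keys}
\psi(\chi_a(t))=\delta^2\sum_jv_{j,a}\phi_j(t),\qquad a=1,\dots,W .
\end{equation}
Independently of the keys, and independently for different $j$, choose {\it shares} $\xi_{j,\mu}\in\{0,1\}$ uniformly subject to $\sum_\mu\xi_{j,\mu}\equiv\beta_j\pmod 2$. Let $o$ be the center of $I_W$, and let $c_j\in[0,1)$ be such that $B(\frac14+\frac1W\one\cdot v_j)+c_j\in\Z$. Define
$$
p_{j,\mu}=o+\lambda_\mu\cdot v_j,\qquad h_{j,\mu}=\frac{\xi_{j,\mu}/2+c_j/M}{B\,b_\mu}\in[0,\delta^{s+1}].
$$
Since $|\lambda_\mu\cdot v_j|\le\frac54\gamma$, the $\delta$-neighborhoods of the points $p_{j,\mu}$ lie in $I_W$. If these $JM$ points are more than $2\delta$ apart, we set
\begin{equation}\label{shares}
\psi(t)=\sum_{j,\mu}h_{j,\mu}\,\phi\Big(\frac{t-p_{j,\mu}}\delta\Big),\qquad t\in I_W .
\end{equation}
Otherwise $\psi=0$ on $I_W$.

Let $\mathcal S$ be the event that this separation holds for all $V<W\le N$. The difference of two of the points is a linear form in the keys with a coefficient of size at least $N^{-21}$. This follows from Lemma \ref{mat} with $k=1$ if the indices $j$ differ, and with $k=2$ if they agree. The two points are thus within $2\delta$ with probability at most $4\delta N^{21}/\gamma$. Summing over the pairs of points and over $W$, we find that $\mathcal S$ fails with probability at most $N^{-3}$.

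Up to a constant depending on $s$, the $C^s$ norms of (\ref{table}), (\ref{keys}) and (\ref{shares}) are at most $qN^{9s}$, $\delta^2N^{10s}$ and $\delta$. So they are at most $N^{-2}$. All pieces have disjoint supports, and hence $\psi\in C^s(\R)$, $\|\psi\|_{C^s}\le\eta$ and $\sigma_*=t_++\psi\in\A$ for every outcome. The same is true if some of the pieces are deleted.

\medskip
\noindent{\it Step 2: NNs that recover the bits.} Say that $f$ {\it displays the bits} if $0\le f\le\frac12$ on $\Omega$ and $f=\beta_j/2$ on each $Q_j$. One such function is obtained from $\sigma_*(\chi(x_1))$ by $C_0H-1$ doublings. It belongs to $\Sigma(1,C_0H,\sigma_*;4)$.

We claim that, on $\mathcal S$, for each $V<W\le N$ the bits are also displayed by a member of
\begin{equation}\label{disp}
\Sigma\big(W,\,1+(s+5)\nu,\,\sigma_*;4\big).
\end{equation}
The first layer has inputs $\chi_a(x_1)$. Its output is $\delta^2v$, where $v=\sum_j\phi_j(x_1)v_j\in[0,\gamma]^W$.

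Let $S$ be the $W\times W$ matrix with entries $\sqrt{2/(W+1)}\,\sin\frac{\pi ab}{W+1}$. It is orthogonal, $S^2=I$, and the entries of $mS$ are bounded by 2. The next $2\nu$ layers have inputs
$$
W^{-1}\one+(mS)^i\delta^2v,\qquad i=1,\dots,2\nu .
$$
The Euclidean norm of $v$ is at most $1/W$, so these vectors lie in $[0,1]^W$, where $\bar\sigma_*$ is the identity. The last of them is $W^{-1}\one+v$.

The next $\nu$ layers have inputs $o\one+R_iv^{(i-1)}$ and outputs $o\one+R_iv^{(i)}$, where
$$
v^{(0)}=v,\qquad v^{(i)}=v^{(i-1)}+R_i^{-1}\bar\psi\big(o\one+R_iv^{(i-1)}\big),
$$
and $\bar\psi$ acts coordinatewise. By induction, $\|v^{(i)}-v\|\le\frac43i\delta^2$, and the inputs lie in $I_W$ and are within $\delta/2$ of $o\one+R_iv$. For $x\in Q_j$, neuron $\mu=(i,a)$ therefore adds exactly $h_{j,\mu}$ to its input. The number $u=\frac14+\frac1W\one\cdot v^{(\nu)}$ lies in $[0,\frac12]$ for all $x$, and on $Q_j$
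$$
Bu=B\Big(\frac14+\frac1W\one\cdot v_j\Big)+c_j+\frac12\sum_\mu\xi_{j,\mu}\equiv\frac{\beta_j}2\pmod 1 .
$$
Thus $\Lambda(Bu)$ displays the bits. We compute it by iterating $(s+2)\nu$ times the formula
\begin{equation}\label{saw}
\Lambda(mt)=mt_++2m\sum_{i=1}^{m-1}(-1)^i\Big(t-\frac i{2m}\Big)_+,\qquad0\le t\le\frac12 .
\end{equation}
With $m/2$ copies of each neuron, (\ref{saw}) needs $m^2/2\le W$ neurons and weights bounded by 4. By (\ref{near}) and the bounds on $mS$ and $b_\mu$, the affine maps between the earlier layers also have all coefficients bounded by 4. This proves the claim.

\medskip
\noindent{\it Step 3: a narrow NN rarely reads all the shares.} Let $\tilde\sigma$ be $\sigma_*$ with the piece (\ref{table}) of the pair $(V,H)$ deleted. Fix the parameters of a NN of width $V$, depth $D$ and bound $w\ge2$, where $D\log(Vw)\le H$. Fix also a point $x\in\Omega$ with $x_1\le1/J$, and put $x^j=x+(\frac{j-1}J,0,\dots,0)$. Let $\tilde\Phi$ be the output of this NN with activation $\tilde\sigma$.

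On $\mathcal S$, we say that a neuron {\it reads} the share $\xi_{j,\mu}$ if its input is within $\delta$ of $p_{j,\mu}$. Each neuron reads at most one share, so one evaluation of the NN reads at most $VD\le N$ shares. Call $j$ {\it opened} if, for some $W$, the evaluation at $x^j$ reads all $M$ shares of $\beta_j$ that belong to $W$.

Fix $W$ and condition on everything except its keys and shares. This determines the activation $\sigma_0\in\A$ obtained from $\tilde\sigma$ by deleting (\ref{keys}) and (\ref{shares}) for this $W$. The keys are still independent and uniform, and $|\tilde\sigma-\sigma_0|\le\delta$. Put $k=\min\{W,2V\}$, so that
\begin{equation}\label{k}
\frac{k-V}k\ge\frac12\Big(1-\frac VW\Big).
\end{equation}
Let $L\ge0$ be the largest integer for which $G=(3Vw)^L$ satisfies $G^{3k}\le\delta^{-(k-V)/2}$. Cut the layers into $\lceil D/(L+1)\rceil$ blocks of at most $L+1$ consecutive layers. For any keys, shares and evaluation point, the neuron inputs in a block form a trajectory for $\sigma_0$. Lemma \ref{window} provides for each block a set $\mathcal N$ that does not depend on these keys and shares.

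Suppose that $k$ different shares $\xi_{j,\mu_1},\dots,\xi_{j,\mu_k}$ are read in one block. Then there are coordinates $\hat z_1,\dots,\hat z_k$ of an element of $\mathcal N$ such that
$$
|o+\lambda_{\mu_i}\cdot v_j-\hat z_i|\le3G\delta,\qquad i=1,\dots,k .
$$
For fixed $\mu_i$ and $\hat z_i$, these inequalities confine $v_j$ to a subset of $[0,\gamma]^W$ of relative measure at most $(6G\delta/\gamma)^kN^{10k}$. This is seen by integrating over the first $k$ coordinates and using Lemma \ref{mat}. Let $\mathcal B$ be the union of these subsets over the blocks, the elements of $\mathcal N$, the labels and the coordinates. By (\ref{nu}) and (\ref{k}), its relative measure is at most
$$
N\Big(\frac{63G^2}\delta\Big)^VN^{3k}N^k\Big(\frac{6G\delta}\gamma\Big)^kN^{10k}
\le N^{20k}G^{3k}\delta^{k-V}\le N^{20k}\delta^{(k-V)/2}\le N^{(20-C_1/4)k}\le N^{-2}.
$$

If $v_j\notin\mathcal B$, then fewer than $k\lceil D/(L+1)\rceil$ of the shares $\xi_{j,\mu}$ are read. By the maximality of $L$,
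$$
L+1>\frac{(k-V)\,\nu\log m}{6k\log(3Vw)} .
$$
Since $D\log(3Vw)\le3H$, it follows from (\ref{k}) and (\ref{nu}) that
$$
k\Big\lceil\frac D{L+1}\Big\rceil\le W+\frac{18k^2H}{(k-V)\,\nu\log m}\le W+\frac{72NW}{(W-V)\,\nu\log m}\le\frac M2+\frac{72}{C_1}M\le M .
$$
Hence $j$ can be opened through $W$ only if $v_j\in\mathcal B$. By the binomial tail bound, $J/(8N)$ or more keys fall into $\mathcal B$ with probability at most $(8e/N)^{J/(8N)}\le2^{-N^4}$. Summing over $W$, we obtain
\begin{equation}\label{opened}
\mathbb P\big(\mathcal S\hbox{ holds and at least }J/8\hbox{ indices are opened}\big)\le N2^{-N^4}.
\end{equation}

\medskip
\noindent{\it Step 4: the other bits cannot be predicted.} Call $j$ {\it guessed} if it is not opened and $|\tilde\Phi(x^j)-\beta_j/2|<\frac14$. Let $Z$ be the fraction of guessed indices. Condition on the data of all other pairs $(V,H)$ and on all keys, assuming that $\mathcal S$ holds. The remaining random variables form $J$ independent groups, the $j$-th consisting of $\beta_j$ and its shares for all $W$. An evaluation of the NN is now a deterministic procedure that reads shares one after another. Its result depends only on the shares that it reads.

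Any set of shares of $\beta_j$ that omits at least one share for each $W$ is independent of $\beta_j$. Condition on all groups other than the $j$-th. Given any course of the evaluation at $x^j$ that does not open $j$, the bit $\beta_j$ is then uniform, while $\tilde\Phi(x^j)$ is determined. So $j$ is guessed with conditional probability at most $1/2$.

Let $T=N^4$, and draw $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,J\}$. All of them are guessed with probability $\mathbb EZ^T$. We examine them in order, each time revealing the shares read at $x^{j_i}$ and the bit $\beta_{j_i}$. At any stage, at most $T(N+1)\le J/8$ groups contain a revealed variable, and the other groups keep their original independent distributions. Given the past, $j_i$ is thus guessed with probability at most $\frac18+\frac78\cdot\frac12=\frac9{16}$. Therefore $\mathbb EZ^T\le(9/16)^T$, and Markov's inequality gives
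\begin{equation}\label{guessed}
\mathbb P\big(\mathcal S\hbox{ holds and }Z\ge3/4\big)\le(3/4)^{N^4}.
\end{equation}

\medskip
\noindent{\it Step 5: choice of $\sigma_*$.} If $\mathcal S$ holds and the events in (\ref{opened}) and (\ref{guessed}) do not, then
\begin{equation}\label{wrong}
|\tilde\Phi(x^j)-\beta_j/2|\ge\tfrac14\qquad\hbox{for at least $J/8$ indices }j .
\end{equation}
For a given $D\le H$, it is enough to consider the largest allowed bound $w=2^{H/D}/V$. Restrict the parameters and the coordinates of $x$ to $q\Z$. There are $O(N^2)$ of these numbers, each with $2^{O(H)}$ possible values, so there are at most $2^{CN^3}$ choices in all, where $C=C(d,s)$. Hence $\mathcal S$ holds and (\ref{wrong}) holds for all these choices, except with probability at most
$$
N^{-3}+2^{CN^3}\big(N2^{-N^4}+(3/4)^{N^4}\big)\le N^{-2}.
$$
Since $\sum N^{-2}<1$, there is an outcome that is good for all pairs $(V,H)$. It defines $\sigma_*$.

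Now let $\Phi\in\Sigma(V,D,\sigma_*;w)$ with $D\log(Vw)\le H$, and let $x\in Q_1'$. Round the parameters and $x$ towards zero to $q\Z$, and replace $\sigma_*$ by $\tilde\sigma$. By Lemma \ref{stab}, each $\Phi(x^j)$ changes by at most $1/8$. So (\ref{wrong}) gives $\sum_j|\Phi(x^j)-\beta_j/2|\ge J/64$. We integrate over $Q_1'$, which has measure $1/(4J)$, and conclude that
\begin{equation}\label{ishard}
\hbox{every $f\in C(\Omega)$ with $0\le f\le1$ and $f=\beta_j/2$ on each $Q_j'$ is $(V,H)$-hard.}
\end{equation}

\medskip
\noindent{\it Step 6: admissible pairs.} Let $(W,\ell)$ be admissible, with $C_*$ large. We show that the bits are displayed by some $f\in\Sigma(W,\ell-1,\sigma_*;4)$. If $\ell\ge C_*H$, we use the first NN of Step 2 and put $m=2$.

If (\ref{adm}) holds, we use (\ref{disp}) for the width $W'=\min\{W,N\}>V$, with its numbers $m$ and $\nu$. Here $\ell\ge C_*$, and it suffices to check that $\lfloor\ell/(s+7)\rfloor$ satisfies (\ref{nu}) for $W'$. If $W'=N$, then (\ref{nu}) holds for every integer that is at least $6C_1$. If $W'=W$, the second inequality in (\ref{nu}) follows from the first one in (\ref{adm}). That inequality also gives $N\le(W\ell)^2$, and so $\log N\le2\log(2\ell)\log W$. The first inequality in (\ref{nu}) now follows from the second one in (\ref{adm}). Together with (\ref{ishard}), this proves (i).

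In both cases $m^{\ell-1}\ge2J$. Applying (\ref{saw}) $\ell-1$ times to $t=Jm^{1-\ell}x_1$, we compute $\Lambda(Jx_1)$ in parallel with $f$. One more layer gives
$$
f_{V,H}:=4\big(\Lambda(Jx_1)-\tfrac14\big)_+-4\big(\Lambda(Jx_1)-\tfrac14-\tfrac14f\big)_+=\min\big\{f,\,(4\Lambda(Jx_1)-1)_+\big\},
$$
which belongs to $\Sigma(2W,\ell,\sigma_*;4)$. The function $(4\Lambda(Jx_1)-1)_+$ vanishes outside the slabs $Q_j$, so $f_{V,H}$ does not depend on $(W,\ell)$. The same function is at least $\frac12$ on the slabs $Q_j'$, so $f_{V,H}$ is hard by (\ref{ishard}). This proves (ii). \hfill$\Box$

\begin{remark}
Let $(W-V)\ell\ge C_*W\log(2\ell)$, and take the largest $H$ allowed by {\rm(\ref{adm})}. Then some $f\in\Sigma(W,\ell,\sigma_*;4)$ can be approximated from $\Sigma(V,D,\sigma_*;w)$, $w\ge2$, with $L_1$ error below $2^{-8}$ only if
$$
D\gtrsim\frac{W-V}V\cdot\frac{\ell^2\log W}{\log(Vw)} .
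$$
For $w=4$ and $\varepsilon=2^{-9}$, Theorem {\rm\ref{sim}} is therefore sharp up to a factor $O(\log V)$ when $W\ge2V$, and up to a constant when $V$ is fixed.
\end{remark}

\section{Description of the rate profiles}\label{S5}
For $\theta,\tau\in[0,1]$, let
$$
g(\theta,\tau):=\begin{cases}
\tau/\theta,&\tau<\theta,\\
1,&\tau=\theta,\\
\max\Big\{\dfrac{1-\tau}{1-\theta},\ \dfrac{1+\tau}{1+3\theta}\Big\},&\tau>\theta .
\end{cases}
$$
The conditions from the introduction can then be written as
\begin{equation}\label{cond}
0\le r(\theta)\le\alpha(1+\theta),\qquad r(\tau)\ge g(\theta,\tau)\,r(\theta),\qquad\theta,\tau\in[0,1].
\end{equation}

\begin{theorem}\label{main}
Let $\alpha>0$.
\begin{itemize}
\item[\rm (i)] If $\sigma\in\A$ and $\K\subset X$ is compact with $\epsilon_n(\K)_X\gtrsim n^{-\alpha}$, then $r_\K$ is continuous on $[0,1]$ and satisfies {\rm(\ref{cond})}.
\item[\rm (ii)] Let $\sigma=\sigma_*$, and let $r$ be any continuous function on $[0,1]$ that satisfies {\rm(\ref{cond})}. Then there is a convex, centrally symmetric, compact set $\K\subset C(\Omega)$ such that, in every $X=L_p(\Omega)$, $1\le p\le\infty$,
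$$
\epsilon_n(\K)_X\asymp n^{-\alpha}\qquad\hbox{and}\qquad r_\K=r .
$$
\end{itemize}
\end{theorem}
{\bf Proof:} (i) The first condition in (\ref{cond}) follows from (\ref{PW}). For the second, we may assume that $\tau\ne\theta$ and $g=g(\theta,\tau)>0$. Take a sequence of type $\theta$ with error at most $n^{-\rho+o(1)}$. Its term with index $m=\lceil n^g\rceil$ has error at most $n^{-g\rho+o(1)}$.

If $\tau<\theta$, or if $\tau>\theta$ and $g=\frac{1-\tau}{1-\theta}$, then $W_m\le n^{(1-\tau)/2+o(1)}$ and $\ell_m\le n^{\tau+o(1)}$. Enlarging the width and the depth gives a sequence of type $\tau$ with no larger error.

In the remaining case, $g=\frac{1+\tau}{1+3\theta}>\frac{1-\tau}{1-\theta}$, and so $V:=V_0\lceil n^{(1-\tau)/2}\rceil\le W_m$ for large $n$. We apply Theorem \ref{sim} with $\varepsilon=n^{-\log n}$. It requires depth
$$
D=\frac{W_m\ell_m^2}V\,n^{o(1)}=n^{g(1+3\theta)/2-(1-\tau)/2+o(1)}=n^{\tau+o(1)},
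$$
and we again obtain a sequence of type $\tau$ with error at most $n^{-g\rho+o(1)}$. This proves (\ref{cond}).

Since $\liminf_{\tau\to\theta}g(\theta,\tau)\ge1$, the profile is lower semicontinuous. Now let $\theta_i\to\theta$ and $r_\K(\theta_i)>\rho\ge0$, and choose for each $i$ a sequence of type $\theta_i$ with error at most $n^{-\rho+o(1)}$. Use the $i$-th sequence for $n_i\le n<n_{i+1}$. If the $n_i$ grow fast enough, the result has type $\theta$ and error at most $n^{-\rho+o(1)}$. Hence the profile is also upper semicontinuous.

\medskip
(ii) Let $V\ge1$ and $H\ge2$ run over the powers of 2. To each pair we assign
$$
m=V^2H,\qquad\tau=\frac{\log H}{\log m}\in(0,1],\qquad a_{V,H}=2^{-\sqrt{\log m}}\,m^{-r(\tau)},
$$
so that $H=m^\tau$ and $V=m^{(1-\tau)/2}$. With the functions from Theorem \ref{hard}(ii), define
$$
\K:=\U_\alpha+\K_1,\qquad\K_1:=\Big\{\sum_{V,H}c_{V,H}\,a_{V,H}\,f_{V,H}:\ |c_{V,H}|\le1\Big\}.
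$$
At most $k$ pairs have $\log m=k$, and therefore
\begin{equation}\label{tail}
\sum_{\log m>k}2^{-\sqrt{\log m}}\lesssim2^{-\sqrt k/2},\qquad k\ge0 .
\end{equation}
Thus $\K_1$ is compact in $C(\Omega)$. It lies within $\varepsilon$ of a ball of fixed radius in a subspace of dimension $O(\log^4(1/\varepsilon))$, so its entropy numbers decay faster than any power of $n$. It follows that $\K$ is convex, centrally symmetric and compact, and that $\epsilon_n(\K)_{L_p}\asymp n^{-\alpha}$.

We first show that $r_\K(\theta)\le r(\theta)$. Given a sequence of type $\theta$, put $w_n'=w_nn^{\log n}$, and take the smallest powers of 2 with $V\ge W_n$ and $H\ge\ell_n\log(Vw_n')$. Then $m=n^{1+o(1)}$ and $\tau\to\theta$. Since $r$ is continuous, $a:=a_{V,H}=n^{-r(\theta)+o(1)}$. If $\Phi\in\Sigma(W_n,\ell_n,\sigma_*;w_n)$ and $n$ is large, then $\Phi/a\in\Sigma(V,\ell_n,\sigma_*;w_n')$. As $f_{V,H}$ is hard,
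$$
\|af_{V,H}-\Phi\|_{L_p}\ge a\,\|f_{V,H}-\Phi/a\|_{L_1}\ge2^{-8}a=n^{-r(\theta)+o(1)} .
$$
Since $af_{V,H}\in\K$, the inequality follows.

For the reverse inequality, let $n$ be large, $W=2\lceil n^{(1-\theta)/2}\rceil$ and $\ell=\lceil n^\theta\log^2n\rceil$. We claim that $(W,\ell)$ is admissible for every pair $(V,H)$ with $m^{g(\theta,\tau)}\le n$. If $\tau\le\theta$, then $H=m^\tau\le n^\theta$, and so $\ell\ge C_*H$. If $\tau>\theta$, then
$$
V=m^{(1-\tau)/2}\le n^{(1-\theta)/2}\le\frac W2,\qquad VH=m^{(1+\tau)/2}\le n^{(1+3\theta)/2}\le\frac{W\ell^2}{\log^4n},
$$
and (\ref{adm}) holds. Hence $f_{V,H}\in\Sigma(2W,\ell,\sigma_*;4)$ for all these pairs.

For the other pairs, (\ref{cond}) gives $m^{-r(\tau)}\le m^{-g(\theta,\tau)r(\theta)}\le n^{-r(\theta)}$. By (\ref{tail}), their total contribution to an element of $\K_1$ is $O(n^{-r(\theta)})$ in the uniform norm. The same is true of all pairs with $\log m>\log^4n$. At most $\log^8n$ terms remain, and we reproduce them exactly by NNs placed in parallel. By (\ref{holder}), one more parallel NN, of width $O(W)$ and depth $\ell$, approximates the component from $\U_\alpha$ with error $\lesssim n^{-\alpha(1+\theta)}\le n^{-r(\theta)}$. The combined NN has width $O(W\log^8n)$, depth $\ell$, and parameters bounded independently of $n$. This is a sequence of type $\theta$, and so $r_\K(\theta)\ge r(\theta)$. \hfill$\Box$
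\bigskip

We can now say when an intermediate architecture is the best one.

\begin{cor}\label{third}
If $0\le\theta\le1/3$, then every profile in Theorem {\rm\ref{main}(i)} satisfies
$$
r_\K(1)\ge\frac2{1+3\theta}\,r_\K(\theta)\ge r_\K(\theta).
$$
If $1/3<\theta<1$ and $\sigma=\sigma_*$, then there is a class $\K$ as in Theorem {\rm\ref{main}(ii)} whose profile attains its maximum only at $\theta$, with
$$
r_\K(0)=0,\qquad r_\K(\theta)=\alpha(1+\theta),\qquad r_\K(1)=\frac{2\alpha(1+\theta)}{1+3\theta}.
$$
\end{cor}
{\bf Proof:} The first statement is contained in (\ref{cond}). For the second, let $u(\tau)=g(\theta,\tau)$. This function is continuous, $u(\theta)=1$, and $u(\tau)<1$ for $\tau\ne\theta$ because $1+3\theta>2$. We check that $r=\alpha(1+\theta)u$ satisfies (\ref{cond}).

The bound $(1+\theta)u(\tau)\le1+\tau$ is clear on each side of $\theta$. The ratio $u(\tau)/\tau$ is nonincreasing and $u(\tau)/(1-\tau)$ is nondecreasing, which gives the first two inequalities in (\ref{three}). For the third, we need
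$$
\frac{u(\tau)}{1+3\tau}\le\frac{u(\tau')}{1+\tau'},\qquad\tau<\tau' .
$$
If $\tau'\le\theta$, this holds because $\tau/(1+\tau)$ is increasing. If $\tau'>\theta$, the right side is at least $1/(1+3\theta)$, which is the maximum of the left side over $[0,1]$. \hfill$\Box$
\bigskip

The profile does not distinguish between different fixed widths. Our last result shows that, at any sufficiently large width, one neuron per layer can make the difference between the rate in (\ref{PW}) and the rate of the entropy numbers.

\begin{cor}
Let $\alpha>0$, and fix $W\ge W_0(\alpha,d)$. There is a compact set $\K\subset C(\Omega)$ such that, in every $X=L_p(\Omega)$, $1\le p\le\infty$, we have $\epsilon_n(\K)_X\asymp n^{-\alpha}$ and, as $\ell\to\infty$,
$$
E(\K,\Sigma(W,\ell,\sigma_*;4))_X\asymp\ell^{-2\alpha},\qquad E(\K,\Sigma(W-1,\ell,\sigma_*;4))_X\asymp\ell^{-\alpha}.
$$
\end{cor}
{\bf Proof:} By Theorem \ref{hard}(i), there is $c>0$ such that, for all $i\ge i_0$, the set $\Sigma(W,2^i,\sigma_*;4)$ contains a $(W-1,\lceil c4^i\rceil)$-hard function $f_i$. Let $P_i=\lceil2\alpha i\rceil$ and
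$$
\K=\U_\alpha\cup\{2^{-P_i}f_i:\ i\ge i_0\}.
$$
This set is compact, and its entropy numbers are of order $n^{-\alpha}$. At width $W$, we use (\ref{holder}), reproduce $2^{-P_i}f_i$ if $2^i\le\ell$, and approximate it by zero otherwise. The error is $O(\ell^{-2\alpha})$, which matches (\ref{PW}). Applying Theorem \ref{sim} to these NNs with depth of order $\sqrt\ell$, we obtain the error $O(\ell^{-\alpha})$ at width $W-1$.

Finally, let $\Phi\in\Sigma(W-1,\ell,\sigma_*;4)$, and choose $i$ with $4^i\asymp\ell$ and $c4^i\ge(\ell+P_i+2)\log(4W)$. Since $\sigma_*\ge0$, it follows from (\ref{amp}) that $2^{P_i}\sigma_*(\Phi)\in\Sigma(W-1,\ell+P_i+2,\sigma_*;4)$. As $\sigma_*$ is 2-Lipschitz and is the identity on $[0,1]$, we get
$$
2^{-8}\le\|f_i-2^{P_i}\sigma_*(\Phi)\|_{L_1}\le2^{P_i+1}\|2^{-P_i}f_i-\Phi\|_{L_1}.
$$
The error at width $W-1$ is therefore at least $2^{-P_i-9}\gtrsim\ell^{-\alpha}$. \hfill$\Box$

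\end{document}
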